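# Benders decomposition with linear cuts for multistage stochastic mixed-integer programs: how much history is needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study decomposition methods for bounded multistage stochastic mixed-integer programs that keep the original variables and generate linear cuts. Each cut comes from a subproblem that enforces integrality on a prescribed set of nodes of the scenario tree. It may involve the variables of those nodes and the costs of all nodes. We prove that such cuts close the gap in the limit, for every instance on a given tree, if and only if the prescribed sets contain the root paths of an elimination tree. The required number of nodes per subproblem is therefore exactly the treedepth of the scenario tree. If every non-leaf node branches, this is the number of stages $T$, so the full history in the scaled-cut algorithm of Romeijnders and van der Laan cannot be shortened. On any tree with $N$ nodes, however, a reordered scaled-cut algorithm converges with at most $1+\log_2N$ nodes per subproblem. Under relatively complete recourse, the best worst-case gap with $k$ nodes per subproblem, $2\le k\le T$, is exactly $\lfloor (T-2)/(k-1)\rfloor\Delta$. Here $\Delta$ is the largest distance between an intermediate cost-to-go function and its convex envelope.

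## 1 Introduction

Let $\mathcal T$ be a scenario tree with node set $\mathcal N$, root $1$, and all leaves in stage $T$. Node $n$ lies in stage $t_n$, has probability $p_n>0$, parent $a(n)$, and set of children $C(n)$. At $n$ we choose a state $x_n$, which is passed to the children, and a local decision $y_n$, at cost $\gamma_n:=c_n^\top x_n+d_n^\top y_n$. With $a(1)=0$ and $x_0=0$, the multistage stochastic mixed-integer program (SMIP) is

$$
\eta^*=\min\Big\{\sum_{n\in\mathcal N}p_n\gamma_n:\ T_nx_{a(n)}+W_nx_n+V_ny_n=h_n,\ x_n\in X_n,\ y_n\in Y_n\ \ \forall n\in\mathcal N\Big\}. \tag{1}
$$

The sets $X_n$ and $Y_n$ are bounded and may include integrality constraints. The expected cost-to-go functions vanish at the leaves and satisfy

$$
Q_n(x_n)=\sum_{m\in C(n)}\frac{p_m}{p_n}\ \min_{x_m\in X_m,\,y_m\in Y_m}\big\{\gamma_m+Q_m(x_m):\ T_mx_n+W_mx_m+V_my_m=h_m\big\}. \tag{2}
$$

Without integer variables, $Q_n$ is convex. Nested Benders decomposition [5] and stochastic dual dynamic programming (SDDP) [16] then solve (1) with linear cuts in $x_n$. Such cuts also suffice when all states are binary [23]. For general mixed-integer states they cannot rise above the convex envelope of $Q_n$. Most convergent methods therefore binarize the states [23] or use nonconvex cuts [1, 3, 8, 17, 22], which typically adds integer variables to the subproblems.

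An exception is the *scaled cut* of van der Laan and Romeijnders [21], which is linear and yields convergence for two-stage problems. Romeijnders and van der Laan [18] extend it to $T$ stages. They observe that a cut at node $n$ can become stronger if it may depend on earlier decisions, even though $Q_n$ does not. This gives two hierarchies of bounds, indexed by the number of stages that a cut looks back. They prove convergence for an algorithm whose cuts depend on all earlier decisions and cost-to-go estimates.

In that algorithm, subproblems span entire scenarios and cuts are tied to a single history. SDDP, in contrast, owes its efficiency to small subproblems and shared cuts. It is therefore natural to ask whether a better linear cut could do with less history, and how much is lost when less is used.

We answer both questions for a broad class of methods. A *decomposition* specifies the sets of nodes on which a subproblem may enforce integrality. The subproblem may use all earlier cuts. It may return any valid linear inequality in the variables of its own nodes and the costs of all nodes. The *width* of the decomposition is the largest number of nodes in a subproblem. Branching, nonlinear cuts, and binarization are outside this class. Our contributions are the following.

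- We characterize the decompositions that converge for all instances on a given tree: they are those that contain the root paths of an elimination tree (Theorem 2). Every other decomposition stays at the bound $0$ on a pure integer instance with optimal value $1$.

- It follows that the smallest convergent width is the treedepth of the scenario tree (Corollary 1). If every non-leaf node has at least two children, this width is $T$, which is that of the algorithm in [18].

- We show that scaled cuts converge along any elimination tree, without a recourse assumption (Theorem 1). Width $1+\log_2|\mathcal N|$ thus always suffices. For example, with $8760$ stages and $1000$ scenarios, subproblems need at most $24$ nodes instead of $8760$.

- Under relatively complete recourse, we determine the best worst-case gap for each width $2\le k\le T$. It equals $\lfloor (T-2)/(k-1)\rfloor\Delta$, where $\Delta$ measures the nonconvexity of the functions $Q_n$ (Theorem 3). The lower bound uses stagewise independent instances with at most three state variables per node and a growing number of outcomes per stage.

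- For subproblems that enforce integrality in one stage at a time, we show that no fixed linear summary of lower dimension can replace the history of the states (Theorem 4).

Our convergence statements concern optimal values. We do not bound the number of cuts.

Treedepth [14] is known to control the running time of augmentation algorithms for block-structured integer programs [12]. Exact relaxations of sparse problems are usually governed by treewidth instead, as in the lifted formulations of [4] and the Lagrangian duals of [7]. These constructions add nonlinear functions of the variables. A scenario tree has treewidth one, so our results show that the relevant parameter changes when such lifting is not allowed. Dey, Molinaro, and Wang [9] bound the strength of all valid inequalities with prescribed supports. Our cuts must in addition be derivable from small subproblems, over any number of rounds.

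We borrow several tools. The cut in Section 3 is that of [18, 21], applied in an order taken from nested dissection [11]. Its analysis rests on the exactness of convexification at extreme points, as in [15, 18, 23]. The lower bounds exhibit points that survive all cuts, in the tradition of [6]. They use Tseitin's parity contradictions [20], adversary strategies like those in proof complexity [2, 10], and the error propagation of the sum-check protocol [13]. The main new step is Lemma 3. It turns a strategy that survives only $k$ questions into a set of points that survives arbitrarily many cuts of width $k$.

Section 2 defines decompositions and elimination trees. Section 3 gives the algorithm, and Section 4 the characterization. Section 5 treats limited history, and Section 6 concludes. All proofs are in the Appendix.

### 1.1 Notation and assumptions

We write $\operatorname{conv}$ for the convex hull. The convex envelope $\operatorname{co}Q_n$ is the supremum of the affine functions that lie below $Q_n$ on $X_n$. The set consisting of $n$ and its descendants in $\mathcal T$ is denoted by $\mathcal T_n$. The vectors $x_n$ and $y_n$ may have dimension zero. We assume the following.

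(i) All data are rational, and (1) is feasible.

(ii) Each $X_n$ and $Y_n$ consists of the points of a polytope for which certain coordinates are integer.

In Section 5.1 only, we also assume relatively complete recourse, meaning that each $Q_n$ is finite on $X_n$.

## 2 Preliminaries

### 2.1 Decompositions with linear cuts

Let $P^0$ be the linear programming relaxation of (1), in the variables $z=(x_n,y_n)_{n\in\mathcal N}$. For $B\subseteq\mathcal N$, define

$$B^\circ:=\{n\in B:\ n=1\text{ or }a(n)\in B\}.$$

These are the nodes whose equations involve only nodes of $B$. The *variables of $B$* are $x_n$ for $n\in B$ and $y_n$ for $n\in B^\circ$. Let $Z_B$ be the set of all $z$ in which the variables of $B$ satisfy their integrality constraints.

**Definition 1.** A *$B$-cut* for $P\subseteq P^0$ is a linear inequality that is valid for $P\cap Z_B$ and can be written in terms of the variables of $B$ and the costs $\gamma_n$, $n\in\mathcal N$.

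**Definition 2.** A *decomposition* is a nonempty family $\mathcal B$ of subsets of $\mathcal N$ that is closed under taking subsets. Its *width* is $\max_{B\in\mathcal B}|B|$. A *$\mathcal B$-relaxation* is obtained from $P^0$ in finitely many steps, each adding a $B$-cut for the current polytope, for some $B\in\mathcal B$. We define

$$\eta(\mathcal B):=\sup\Big\{\min_{z\in P}\sum_{n\in\mathcal N}p_n\gamma_n:\ P\text{ is a }\mathcal B\text{-relaxation}\Big\}.$$

The decomposition is *exact* if $\eta(\mathcal B)=\eta^*$ for every instance of (1) on $\mathcal T$.

Clearly $\eta(\mathcal B)\le\eta^*$. Closure under subsets is no restriction, since a $B$-cut is also a $B'$-cut when $B\subseteq B'$.

**Remark 1.** A cost-to-go variable $\theta_n$ stands for a weighted sum of the costs below $n$. Definition 1 therefore allows any number of such variables in every cut. Nested decomposition with Benders, strengthened Benders, or Lagrangian cuts has width $2$, in both single-cut and multi-cut form.

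The methods of [18] are covered as well, when started from trivial bounds on the costs. For example, feasible cut coefficients in [18, Definition 16] certify an inequality

$$\gamma_m+\theta_m+\tau_m\theta_n\ \ge\ \text{an affine function of the decisions at }n\text{ and its }r-1\text{ nearest ancestors}.$$

It holds whenever these decisions and those at the child $m$ are feasible and the earlier cuts hold. The scaled cut is a nonnegative combination of such inequalities. In this way, level $r$ of either hierarchy in [18] has width at most $r+2$, where one extra node accounts for the local variables of the oldest ancestor. The convergent algorithm of [18] has width $T$.

### 2.2 Elimination trees

Connectivity refers to $\mathcal T$ as an undirected graph.

**Definition 3.** An *elimination tree* of a nonempty connected set $S\subseteq\mathcal N$ is built by choosing a root $v\in S$ and attaching below $v$ an elimination tree of each component of $S\setminus\{v\}$. For an elimination tree $\mathcal F$ of $\mathcal N$, the *root path* $A(n)$ consists of $n$ and its ancestors in $\mathcal F$. The *treedepth* $\operatorname{td}(\mathcal T)$ is the minimum of $\max_n|A(n)|$ over all such $\mathcal F$.

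Two adjacent nodes stay in the same component until one of them is chosen as a root. Hence one of them is an ancestor of the other in $\mathcal F$. An optimal elimination tree of a tree can be found in linear time [19]. The following bounds are standard.

**Proposition 1.** *We have*

$$1+\lfloor\log_2T\rfloor\le\operatorname{td}(\mathcal T)\le\min\big\{T,\ 1+\lfloor\log_2|\mathcal N|\rfloor\big\}.$$

*If every non-leaf node has at least two children, then $\operatorname{td}(\mathcal T)=T$.*

## 3 Scaled cuts along an elimination tree

### 3.1 The intuition behind the algorithm

Once $x_v$ is fixed, problem (1) separates over the components of $\mathcal N\setminus\{v\}$. This holds for any node $v$, so we may treat $x_v$ as a first-stage decision and the components as scenarios, and then recurse. On a path, the state in the middle can be decided first, followed by the states at one quarter and three quarters of the horizon. Nonanticipativity is unaffected, because each node still has a single decision vector.

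The reordered problem need not have relatively complete recourse, so the convergence theorem of [18] does not apply to it. We give a direct argument instead.

### 3.2 The algorithm and its convergence

Fix an elimination tree $\mathcal F$ with root $\rho$, and let $D(n)$ be the set of children of $n$ in $\mathcal F$. The *owner* of a node $i\ne1$ is whichever of $i$ and $a(i)$ lies deeper in $\mathcal F$. Node $1$ owns itself. If $n$ owns $i$, then $i\in A(n)^\circ$.

Let $g_n$ be the sum of $p_i\gamma_i$ over the nodes $i$ owned by $n$. Let $\theta_n$ be the sum of $g_m$ over the proper descendants $m$ of $n$ in $\mathcal F$. The objective of (1) equals $g_\rho+\theta_\rho$, and

$$\theta_n=\sum_{m\in D(n)}(g_m+\theta_m). \tag{3}$$

Let $U_n$ be the sum of $p_i\max|\gamma_i|$ over the nodes $i$ that contribute to $\theta_n$, with the maximum taken over the polytopes underlying $X_i$ and $Y_i$. Then $|\theta_n|\le U_n$ on $P^0$, and $U_n=0$ at the leaves of $\mathcal F$.

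In the subproblems, $\theta_n$ is a separate variable. Let $u_n$ collect $x_n$, $\theta_n$, and the vectors $y_i$ of the nodes owned by $n$. Put $w_n=(u_j)_{j\in A(n)}$. Then $g_n$ is linear in $w_n$, and $w_m=(w_n,u_m)$ for $m\in D(n)$.

The algorithm maintains a family $\mathcal C$ of linear cuts. A cut stored at $n$ involves only $w_n$. The *conditions of $n$* are:

- $x_n\in X_n$ and $|\theta_n|\le U_n$;
- $y_i\in Y_i$ and the equation of node $i$ in (1), for each $i$ owned by $n$;
- the cuts stored at $n$.

Let $\Omega_n(\mathcal C)$ be the compact set of all $w_n$ that satisfy the conditions of every $j\in A(n)$. The current bound is

$$LB(\mathcal C):=\min\{g_\rho+\theta_\rho:\ w_\rho\in\Omega_\rho(\mathcal C)\}.$$

**Definition 4.** Let $n$ be a non-leaf node of $\mathcal F$. Suppose that affine functions $\ell_m$, $m\in D(n)$, satisfy

$$\ell_m(w_n)\le g_m+\theta_m\qquad\forall\,(w_n,u_m)\in\Omega_m(\mathcal C). \tag{4}$$

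Then the following inequality is a *scaled cut at $n$ derived from $\mathcal C$*:

$$\theta_n\ge\sum_{m\in D(n)}\ell_m(w_n). \tag{5}$$

The variable $\theta_n$ may occur on both sides of (5). If its coefficient in $\ell_m$ is $-\tau_m\le0$, then solving for $\theta_n$ divides the remaining terms by $1+\sum_m\tau_m$. For $\mathcal F=\mathcal T$ this is the scaled cut of [18], with the probabilities absorbed into the variables.

Call a cut *valid* if it holds at every feasible solution of (1), with $\theta$ given by (3). A scaled cut derived from valid cuts is valid. For a valid family, the sets $\Omega_n(\mathcal C)$ are nonempty and $LB(\mathcal C)\le\eta^*$.

**Definition 5.** A family of valid cuts is *saturated* if it contains every scaled cut derived from any of its finite subfamilies.

The cuts obtainable in finitely many steps from the empty family form a saturated family. A second example comes from *closure steps*, each of which adds all scaled cuts currently derivable at one node. If every non-leaf node of $\mathcal F$ is visited infinitely often, the union of the resulting families is saturated.

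**Lemma 1.** *Let $\mathcal C$ be saturated, let $n$ be a non-leaf node of $\mathcal F$, and let $w_n$ be an extreme point of $\operatorname{conv}\Omega_n(\mathcal C)$. Then there are extreme points $(w_n,u_m)$ of $\operatorname{conv}\Omega_m(\mathcal C)$, $m\in D(n)$, such that $\sum_{m\in D(n)}(g_m+\theta_m)\le\theta_n$.*

Applying Lemma 1 from the root downwards produces a feasible solution whose cost is at most the lower bound.

**Theorem 1.** *Let $\mathcal F$ be any elimination tree of $\mathcal N$, and start without cuts.*

*(i) For every sequence of closure steps that visits each non-leaf node of $\mathcal F$ infinitely often, the bounds converge to $\eta^*$.*

*(ii) For every $\varepsilon>0$, some finite sequence of single scaled cuts gives a bound of at least $\eta^*-\varepsilon$.*

*(iii) Every decomposition that contains all root paths of $\mathcal F$ is exact.*

## 4 A characterization of exact decompositions

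We now prove the converse of Theorem 1(iii).

### 4.1 Congruence instances

**Definition 6.** A *congruence instance* has an integer modulus $q\ge2$ and an integer range $R$. Every state coordinate lies in $\{-R,\dots,R\}$. Each node $n$ has finitely many congruences $f(x_{a(n)},x_n)\equiv0\pmod q$, where $f$ is affine with integer coefficients. Violating a congruence incurs its penalty $\kappa>0$. This is modelled by local integer variables $\mu,\nu,\zeta$, the cost $\kappa\zeta$, and the constraints

$$f(x_{a(n)},x_n)=q\mu+\nu,\qquad 0\le\nu\le(q-1)\zeta,\qquad 0\le\zeta\le1,\qquad|\mu|\le\max|f|. \tag{6}$$

The maximum is over the allowed states. There are no other constraints or costs.

These instances are pure integer and have relatively complete recourse. Costs that depend on remainders arise, for instance, from batch sizes [17].

For a vector $x=(x_n)_{n\in\mathcal N}$ of allowed states, define $z(x)\in P^0$ by setting $\nu=\zeta=0$ and $\mu=f/q$ in (6). All costs vanish at $z(x)$. We call $x$ *correct on $B$* if it satisfies the congruences of all nodes in $B^\circ$. This is equivalent to $z(x)\in Z_B$.

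**Lemma 2.** *Consider a congruence instance and a nonempty set $K$ of allowed state vectors. Suppose that for every $B\in\mathcal B$, every linear function of $(x_n)_{n\in B}$ attains its minimum over $K$ at a point that is correct on $B$. Then $\eta(\mathcal B)=0$.*

The proof shows that no cut removes any point $z(x)$ with $x\in K$. The conclusion therefore also holds if entire cut closures are added at once.

Our main example is the *parity instance* on $\mathcal T$. The state at $n$ has one coordinate $x_{n,m}$ for each $m\in C(n)$. Node $n$ has the single congruence

$$\sum_{m\in C(n)}x_{n,m}\equiv x_{a(n),n}\pmod 2, \tag{7}$$

with penalty $1/p_n$. At the root, the right-hand side is replaced by $1$. Summing (7) over all nodes gives $0\equiv1$, so every solution violates some congruence. The choice $x=0$ violates only that of the root. Hence $\eta^*=1$.

**Example 1.** Let $\mathcal T$ be a path with $T=2k$ stages, and let $\mathcal B$ consist of the subsets of $k$ consecutive stages. The parity instance asks for $1\equiv x_1\equiv\dots\equiv x_{T-1}\equiv0$. Take $R=2$, and let $K$ consist of the following points.

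| | $t\le k$ | $k<t<T$ | violated node |
|---|---|---|---|
| odd points | $x_t\in\{-1,1\}$ | $x_t=1$ | $T$ |
| even points | $x_t=0$ | $x_t\in\{0,2\}$ | $1$ |

A set $B\in\mathcal B$ that contains node $1$ lies in the first half of the horizon. There, each even point is a midpoint of two odd points. A set that contains node $T$ lies in the second half, where the roles are reversed. On all other sets, every point is correct. By Lemma 2, $\eta(\mathcal B)=0$.

### 4.2 Answering rules

For a general decomposition we construct $K$ from a game. An opponent names nodes one at a time. For each node we must announce the residues of its state, without ever violating a congruence among the named nodes.

**Definition 7.** A *$\mathcal B$-sequence* is a sequence $\sigma=(n_1,\dots,n_j)$ of distinct nodes with $\{n_1,\dots,n_j\}\in\mathcal B$. An *answering rule* assigns to each nonempty $\mathcal B$-sequence a vector $\chi(\sigma)$ of residues modulo $q$, one for each state coordinate of its last node. For every $\mathcal B$-sequence, the assignment

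$$x_{n_i}\equiv\chi(n_1,\dots,n_i),\qquad i=1,\dots,j,$$

must satisfy the congruences of all nodes in $\{n_1,\dots,n_j\}^\circ$.

If the width is $k$, this game ends after at most $k$ questions. A cutting-plane method appears much stronger than the opponent, because it can pass information between subproblems indefinitely. The next lemma shows that this does not help once the range of the states is linear in $k$.

**Lemma 3.** *Let $\mathcal B$ have width at most $k$. If a congruence instance with $R\ge kq$ has an answering rule, then $\eta(\mathcal B)=0$.*

The idea is to represent earlier answers by integers of larger absolute value. When a subproblem omits a node, all later nodes move forward in the sequence and receive larger values, with arbitrary signs. Their old values lie in the convex hull of the new ones, whatever their residues were.

### 4.3 The main result

**Theorem 2.** *A decomposition $\mathcal B$ is exact if and only if it contains all root paths of some elimination tree of $\mathcal N$. If this condition fails and $\mathcal B$ has width at most $k$, then the parity instance with $R=2k$ has $\eta(\mathcal B)=0$ and $\eta^*=1$.*

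**Corollary 1.** *The smallest width of an exact decomposition is $\operatorname{td}(\mathcal T)$. In particular:*

*(i) if every non-leaf node has at least two children, then width $T$ is necessary and sufficient;*

*(ii) on every scenario tree, width $1+\lfloor\log_2|\mathcal N|\rfloor$ is sufficient and width $1+\lfloor\log_2T\rfloor$ is necessary.*

For $k<\operatorname{td}(\mathcal T)$, Theorem 2 applies to the family of *all* sets of at most $k$ nodes. It therefore does not help to choose the subproblems adaptively, to skip ancestors, or to combine nodes from different scenarios.

## 5 Linear cuts with limited history

### 5.1 The exact worst-case gap

Assume relatively complete recourse, and define

$$\Delta_t:=\max_{n:\,t_n=t}\ \sup_{x_n\in X_n}\big(Q_n(x_n)-\operatorname{co}Q_n(x_n)\big),\qquad\Delta:=\max_{1<t<T}\Delta_t,$$

with $\Delta=0$ if $T\le2$.

We modify the algorithm of Section 3 for $\mathcal F=\mathcal T$, so that it discards the history in given *restart stages* $1<s_1<\dots<s_G<T$. Put $s_0=1$ and $s_{G+1}=T$. Each node $n$ passes a vector $w_n'$ and a set $\Omega_n'$ to its children.

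- In a restart stage, $w_n'=(x_n,\theta_n)$. The set $\Omega_n'$ is defined by $x_n\in X_n$, $|\theta_n|\le U_n$, and the cuts stored at $n$.
- In all other stages, including the first, $w_n'=w_n$ and $\Omega_n'=\Omega_n$.

For $m\in C(n)$, we put $w_m=(w_n',u_m)$ and define $\Omega_m$ by $w_n'\in\Omega_n'$ and the conditions of $m$. Scaled cuts are given by (4) and (5), with $w_n'$ in place of $w_n$.

**Proposition 2.** *Let $\mathcal B$ consist of the paths that descend from stage $s_i$ to stage $s_{i+1}$, for $i=0,\dots,G$, and their subsets. Under relatively complete recourse, scaled cuts with restarts give*

$$\eta(\mathcal B)\ge\eta^*-\sum_{i=1}^G\Delta_{s_i}.$$

**Remark 2.** If the states in stage $t$ are binary, then $\Delta_t=0$. Width $k$ thus gives convergence if the states are binary in every $(k-1)$th stage. This interpolates between [23], where $k=2$, and [18], where $k=T$. The cuts at a restart node use only the data of its subtree. Under stagewise independence they can be shared within the stage, after dividing $\theta_n$ by $p_n$.

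One might expect sliding windows or other choices of nodes to beat restarts. In the worst case they do not.

**Theorem 3.** *Let $2\le k\le T$ and $G=\lfloor(T-2)/(k-1)\rfloor$.*

*(i) Every scenario tree with $T$ stages has a decomposition of width at most $k$ such that $\eta^*-\eta(\mathcal B)\le G\Delta$ for all instances with relatively complete recourse.*

*(ii) For every prime $q\ge3$, there is a stagewise independent congruence instance with $T$ stages, $q-1$ equally likely outcomes per transition, range $R=kq$, and at most three state variables per node, such that*

$$\Delta\le1+\frac1{q-1},\qquad\eta^*=G\Big(1-\frac1{q-1}\Big)^k,$$

*and $\eta(\mathcal B)=0$ for every decomposition of width at most $k$.*

*Letting $q\to\infty$ shows that the factor $G$ in (i) cannot be reduced, for any $T$ and $k$.*

The factor equals $T-2$ for $k=2$, and it is still $1$ for $k=T-1$. By Remark 1, part (ii) with $k=r+2$ applies to each level $r\le T-2$ of both hierarchies in [18].

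### 5.2 Linear summaries of the history

Another way to save memory is to add a few continuous state variables that aggregate the past, such as running totals or weighted averages. The resulting cuts can involve many nodes, so Theorem 2 does not cover them.

Let $\mathcal T$ be a path with $T\ge2$ stages, scalar states $x=(x_1,\dots,x_{T-1})$, and no state in stage $T$. Let $Z_t$ impose the integrality constraints of $x_{t-1}$, $x_t$, and $y_t$. Fix a matrix $H$ with $T-1$ columns such that $x_{T-1}$ is one of the entries of $Hx$. The vector $Hx$ is the summary that reaches the last stage.

An *$H$-cut at stage $t$* for $P$ is a linear inequality that is valid for $P\cap Z_t$. For $t<T$, it may involve all costs and all variables of stages $1,\dots,t$. For $t=T$, it may involve only the costs, $Hx$, and $y_T$. Define $\eta(H)$ as in Definition 2, using $H$-cuts.

**Theorem 4.** *We have $\eta(H)=\eta^*$ for all instances of this form if and only if $H$ has rank $T-1$. If the rank is smaller, then the parity instance has $\eta(H)=0$ for every sufficiently large range $R$, where the threshold depends on $H$.*

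## 6 Conclusion and discussion

For linear cuts in the original variables, the number of nodes that a subproblem needs is the treedepth of the scenario tree. On trees that branch everywhere, the full history used in [18] is thus required by every convergent method in our class. A general SDDP-type method with small subproblems must leave this class, for example by binarizing, branching, or using nonconvex cuts. Otherwise it incurs the worst-case gap of Theorem 3. On long trees with moderately many scenarios, reordering the nodes shortens the history exponentially.

Several questions remain. We have not addressed how to select cuts efficiently along an elimination tree, and we have not tested the algorithm numerically. Apart from Example 1, our lower bounds use state ranges that grow with the width or depend on the summary. We do not know the required width when each node has a fixed number of possible states and arbitrary node sets are allowed. Finally, the factor in Theorem 3 is approached as the number of outcomes per stage grows, and it may be smaller when that number is fixed.

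## Appendix

**Proof of Proposition 1.** The tree $\mathcal T$ is itself an elimination tree, so $\operatorname{td}(\mathcal T)\le T$. Every tree has a node whose removal leaves components of at most half its size. Choosing such nodes recursively gives the other upper bound.

Suppose that a connected set contains a path with $2^j$ nodes, where $j\ge1$. After any node is removed, some component contains a path with $2^{j-1}$ nodes. Induction gives $\operatorname{td}(\mathcal T)\ge1+\lfloor\log_2T\rfloor$.

Finally, suppose that a connected set contains $\mathcal T_n$ and that $n$ has at least two children. After any node is removed, some component contains $\mathcal T_m$ for a child $m$ of $n$. If every non-leaf node branches, induction gives $\operatorname{td}(\mathcal T)\ge T$. $\square$

**Proof of Lemma 1.** Write $\Omega_j=\Omega_j(\mathcal C)$. For $m\in D(n)$, define

$$\psi_m(w):=\min\{g_m+\theta_m:\ (w,u_m)\in\operatorname{conv}\Omega_m\},$$

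with $\psi_m(w)=+\infty$ if there is no such $u_m$. Since $\operatorname{conv}\Omega_m$ is nonempty and compact, $\psi_m$ is proper, convex, and lower semicontinuous. It is therefore the supremum of its affine minorants.

Take affine minorants $\ell_m$ of $\psi_m$, and let $\varepsilon>0$. The set

$$\{(w,u_m)\in\Omega_m(\emptyset):\ g_m+\theta_m\le\ell_m(w)-\varepsilon\}$$

is compact, and each of its points strictly violates a cut of $\mathcal C$ stored in $A(m)$. Finitely many cuts thus exclude the whole set. Hence the functions $\ell_m-\varepsilon$ satisfy (4) for a finite subfamily of $\mathcal C$. By saturation, the corresponding scaled cut belongs to $\mathcal C$.

The extreme point $w_n$ lies in $\Omega_n$, so it satisfies this cut. Letting $\varepsilon\to0$ and taking suprema over the minorants gives

$$\theta_n\ge\sum_{m\in D(n)}\psi_m(w_n).$$

In particular, each $\psi_m(w_n)$ is finite.

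The projection $(w,u_m)\mapsto w$ maps $\operatorname{conv}\Omega_m$ into $\operatorname{conv}\Omega_n$. Since $w_n$ is extreme, its preimage is a face of $\operatorname{conv}\Omega_m$. This face is nonempty and compact. The linear function $g_m+\theta_m$ attains its minimum $\psi_m(w_n)$ over the face at an extreme point, which is also an extreme point of $\operatorname{conv}\Omega_m$. $\square$

**Proof of Theorem 1.** Let $\mathcal C$ be saturated. Choose an extreme point $w_\rho$ of $\operatorname{conv}\Omega_\rho(\mathcal C)$ that minimizes $g_\rho+\theta_\rho$. Applying Lemma 1 from the root to the leaves of $\mathcal F$ determines $u_n$ for every $n$, with $w_n\in\Omega_n(\mathcal C)$. Every node has an owner, so the resulting decisions are feasible in (1). We sum the inequalities of Lemma 1 and use $\theta_n=0$ at the leaves to obtain

$$\eta^*\le\sum_{n\in\mathcal N}g_n\le g_\rho+\theta_\rho=LB(\mathcal C).$$

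Thus $LB(\mathcal C)=\eta^*$. For $\varepsilon>0$, the cuts of $\mathcal C$ exclude the compact set $\{w_\rho\in\Omega_\rho(\emptyset):g_\rho+\theta_\rho\le\eta^*-\varepsilon\}$, so finitely many of them already do.

For (i), let $\mathcal C$ be the union of all cuts generated by the closure steps. The finitely many cuts just found are present after finitely many steps. For (ii), let $\mathcal C$ consist of all finitely derivable cuts, and concatenate the derivations of the cuts just found.

For (iii), we reproduce the sequence from (ii) by cuts as in Definition 1, reading each $\theta_n$ as a sum of costs. Suppose that the current relaxation $P$ satisfies the scaled cuts generated so far. Every point of $P\cap Z_{A(m)}$ then gives a point of $\Omega_m$, so (4) is an $A(m)$-cut for $P$. After these cuts have been added for all $m\in D(n)$, identity (3) shows that (5) holds. At the end, $g_\rho+\theta_\rho\ge\eta^*-\varepsilon$ is an $A(\rho)$-cut. Hence $\eta(\mathcal B)\ge\eta^*-\varepsilon$ for every $\varepsilon>0$. $\square$

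**Proof of Lemma 2.** We show by induction that every $\mathcal B$-relaxation contains $z(x)$ for all $x\in K$. This holds for $P^0$. Suppose that it holds for $P$, and let $L(z)\ge\beta$ be a $B$-cut for $P$.

At $z(x)$ all costs are zero, and $y_n$ is an affine function of $(x_{a(n)},x_n)$. Hence $L(z(x))$ is an affine function of $(x_n)_{n\in B}$. Its minimum over $K$ is attained at a point $x'$ that is correct on $B$. Then $z(x')\in P\cap Z_B$, and so

$$L(z(x))\ge L(z(x'))\ge\beta\qquad\forall x\in K.$$

This completes the induction. The objective is nonnegative on $P^0$ and zero at each $z(x)$, so $\eta(\mathcal B)=0$. $\square$

**Proof of Lemma 3.** For $i=1,\dots,k$, let

$$I_i:=\{v\in\mathbb Z:\ (k-i)q<|v|\le(k-i+1)q\}.$$

Each $I_i$ contains a positive and a negative representative of every residue class. If $i<j$, every element of $I_i$ has larger absolute value than every element of $I_j$.

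For a $\mathcal B$-sequence $\sigma=(n_1,\dots,n_j)$, let $K(\sigma)$ be the set of state vectors $x$ such that

- for $i=1,\dots,j$, all coordinates of $x_{n_i}$ lie in $I_i$, and $x_{n_i}\equiv\chi(n_1,\dots,n_i)$;
- $x_n=0$ for all nodes outside $\sigma$.

The empty sequence gives $\{0\}$. Let $K$ be the union of all sets $K(\sigma)$. Since $R\ge kq$, all its points are allowed. We verify the hypothesis of Lemma 2.

Let $B\in\mathcal B$, let $L(x)=\sum_{n\in B}\alpha_n^\top x_n$, and let $x\in K(\sigma)$ minimize $L$ over $K$. Form $\sigma'$ by deleting from $\sigma$ the nodes outside $B$, and then appending the missing nodes of $B$ in any order. This is a $\mathcal B$-sequence with node set $B$. Hence every point of $K(\sigma')$ is correct on $B$.

Let $\sigma_0$ be the longest initial segment of $\sigma$ that lies in $B$. It is also an initial segment of $\sigma'$. Choose $x'\in K(\sigma')$ as follows. On $\sigma_0$, put $x'_n=x_n$. At every other node $n\in B$, give each coordinate of $x'_n$ the sign opposite to that of the corresponding coordinate of $\alpha_n$, with either sign if that coordinate is zero.

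Consider such a node $n\in B$ outside $\sigma_0$. If it does not occur in $\sigma$, then $x_n=0$. If it does, then a deleted node precedes it, so its position in $\sigma'$ is strictly earlier than in $\sigma$. In both cases $|x'_n|\ge|x_n|$ coordinatewise. Therefore

$$\alpha_n^\top x'_n=-|\alpha_n|^\top|x'_n|\le-|\alpha_n|^\top|x_n|\le\alpha_n^\top x_n.$$

It follows that $L(x')\le L(x)$. Thus $x'$ is a minimizer that is correct on $B$. $\square$

**Proof of Theorem 2.** Sufficiency is Theorem 1(iii). For necessity, suppose that no elimination tree has all its root paths in $\mathcal B$. By Lemma 3, it suffices to construct an answering rule for the parity instance.

Let $B\in\mathcal B$, and let $S$ be a nonempty connected set disjoint from $B$. Call $(B,S)$ *solvable* if $S$ has an elimination tree such that $B\cup A\in\mathcal B$ for each of its root paths $A$. By assumption, $(\emptyset,\mathcal N)$ is not solvable.

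We define a nonempty connected set $S(\sigma)$ for every $\mathcal B$-sequence $\sigma$. If $B$ is the node set of $\sigma$, then $S(\sigma)$ will be disjoint from $B$, and $(B,S(\sigma))$ will not be solvable. Start with $S(\emptyset)=\mathcal N$. Suppose that $\sigma$ is extended by a node $v$ with $B\cup\{v\}\in\mathcal B$.

- If $v\notin S(\sigma)$, put $S(\sigma,v)=S(\sigma)$. The new pair is not solvable, because $\mathcal B$ is closed under subsets.
- If $v\in S(\sigma)$, there is a component $S'$ of $S(\sigma)\setminus\{v\}$ for which $(B\cup\{v\},S')$ is not solvable. Otherwise, attaching suitable elimination trees of the components below $v$ would make $(B,S(\sigma))$ solvable. This argument also excludes $S(\sigma)=\{v\}$. Put $S(\sigma,v)=S'$.

In both cases $S(\sigma,v)\subseteq S(\sigma)$.

Let $\sigma$ end in $n$, and let $m\in C(n)$. Since $S(\sigma)$ is connected and avoids $n$, it is either contained in $\mathcal T_m$ or disjoint from it. Define $\chi(\sigma)_m=1$ in the first case and $\chi(\sigma)_m=0$ in the second.

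To check that this is an answering rule, fix a $\mathcal B$-sequence $\sigma$ with node set $B$, and choose $s\in S(\sigma)$. Then $s$ also belongs to the set associated with every initial segment of $\sigma$. The announced residues are therefore

$$x_{n,m}\equiv\mathbf 1[s\in\mathcal T_m]\qquad\forall n\in B,\ m\in C(n).$$

For $n\in B^\circ$ we have $s\ne n$, and so

$$\sum_{m\in C(n)}\mathbf 1[s\in\mathcal T_m]=\mathbf 1[s\in\mathcal T_n].$$

The right-hand side is $1$ if $n$ is the root. Otherwise it is the announced residue of $x_{a(n),n}$. Thus (7) holds at every node of $B^\circ$. $\square$

**Proof of Corollary 1.** Combine Theorem 2 with Definition 3 and Proposition 1. $\square$

**Proof of Proposition 2.** Take the saturated family of all cuts that the algorithm with restarts can derive in finitely many steps. For $m\in C(n)$, the set $\Omega_m$ projects into $\Omega'_n$, and the cuts stored at $n$ hold on $\Omega'_n$. The proof of Lemma 1 therefore applies with $(w'_n,\Omega'_n)$ in place of $(w_n,\Omega_n)$.

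Put $\delta_i=\sum_{j=i+1}^G\Delta_{s_j}$. We prove the following claim by backward induction on $i=G,\dots,0$: for every node $n$ in stage $s_i$, every extreme point of $\operatorname{conv}\Omega'_n$ satisfies

$$\theta_n\ge p_n\big(Q_n(x_n)-\delta_i\big). \tag{8}$$

Start from such an extreme point, and apply Lemma 1 repeatedly down to stage $s_{i+1}$. Let $J$ be the set of descendants of $n$ in stages $s_i+1,\dots,s_{i+1}$, and let $J'$ be the set of those in stage $s_{i+1}$. We obtain decisions on $J$ that are feasible given $x_n$ and satisfy

$$\theta_n\ge\sum_{m\in J}p_m\gamma_m+\sum_{m\in J'}\theta_m. \tag{9}$$

We next show that $\theta_m\ge p_m(Q_m(x_m)-\delta_i)$ for $m\in J'$. If $i=G$, both sides are zero. If $i<G$, the induction hypothesis implies that the convex inequality

$$\theta_m\ge p_m\big(\operatorname{co}Q_m(x_m)-\delta_{i+1}\big)$$

holds at all extreme points of $\operatorname{conv}\Omega'_m$, and hence on $\Omega'_m$. Our point $(x_m,\theta_m)$ lies in $\Omega'_m$, and $\operatorname{co}Q_m(x_m)\ge Q_m(x_m)-\Delta_{s_{i+1}}$. This gives the required bound. Substituting it into (9), and using (2) and $\sum_{m\in J'}p_m=p_n$, proves (8).

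Now apply (8) at an extreme point of $\operatorname{conv}\Omega_1$ that minimizes $\gamma_1+\theta_1$. The bound of the algorithm is at least

$$\gamma_1+Q_1(x_1)-\delta_0\ge\eta^*-\delta_0.$$

As in the proof of Theorem 1, finitely many cuts achieve this up to any $\varepsilon>0$. Each inequality (4) used in their derivation is a $B$-cut, where $B$ is the path to $m$ from its nearest proper ancestor in one of the stages $s_0,\dots,s_G$. The final bound on the objective is a $\{1\}$-cut. Hence $\eta(\mathcal B)\ge\eta^*-\delta_0$. $\square$

**Proof of Theorem 3.** Put $s_i=1+i(k-1)$ for $i=0,\dots,G$. The definition of $G$ gives $1\le T-s_G\le k-1$. The decomposition in Proposition 2 thus has width at most $k$, which proves (i).

For (ii), label the children of every non-leaf node by $\xi=1,\dots,q-1$, and let $\xi_n$ be the label of $n$. All congruences below are modulo $q$.

*The instance.* It consists of $G$ blocks with disjoint variables. Block $i\in\{0,\dots,G-1\}$ occupies the $k+1$ stages $s_i,\dots,s_i+k$. These stages exist because $s_{G-1}+k=s_G+1\le T$. We suppress the block index on the variables.

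Each node in the first $k$ stages of a block has a state coordinate $b_n$. Each node strictly between its first and last stages also has a state coordinate $e_n$. In the first stage $e_n$ is the constant $1$, and in the last stage it is the constant $0$. Every node of the block after its first stage has the congruence

$$e_n\equiv e_{a(n)}+\xi_nb_{a(n)}, \tag{10}$$

with penalty $1$. The data at $n$ depend only on $t_n$ and $\xi_n$, so the instance is stagewise independent. At most two blocks have state variables in any stage. If two do, it is the first stage of one of them. Hence each node has at most three state variables.

*The values of $\eta^*$ and $\Delta$.* The problem separates over the blocks. Put $\pi=1-1/(q-1)$. Consider a node $n$ that has congruence (10) and is followed by $j$ further stages of its block. We claim that the optimal expected cost of the block from $n$ onwards, including the penalty at $n$, is $0$ if the right-hand side of (10) is congruent to zero, and $\pi^j$ otherwise.

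For $j=0$ this is immediate. Let $j\ge1$. If the right-hand side is zero, choose $e=b=0$ from then on. Otherwise, violating (10) costs at least $1$, while satisfying it gives $e_n\not\equiv0$. In the latter case, $e_n+\xi b_n$ vanishes for exactly one label $\xi$ if $b_n\not\equiv0$, and for none if $b_n\equiv0$. By induction, the optimal cost is $\pi\cdot\pi^{j-1}$. This proves the claim.

The same count in the first stage of a block shows that the block contributes $\pi^k$ to $\eta^*$. Hence $\eta^*=G\pi^k$.

The contribution of any block to $Q_n$ lies in $[0,1]$. It is constant if the block has no state variables at $n$. It lies in $[\pi^k,\pi^{k-1}]$ if $n$ is in the first stage of the block. Therefore $\max Q_n-\min Q_n\le1+1/(q-1)$. Since $\operatorname{co}Q_n\ge\min Q_n$, the same bound holds for $\Delta$.

*An answering rule.* Each node in the first stage of a block is the top of a subtree with $k+1$ stages. We treat every such subtree of every block separately. In it, we maintain residues $(e_n,b_n)$ on a set of *assigned* nodes. This set is initially empty and is closed under taking ancestors within the subtree. Residues are never changed once assigned. For now we also assign residues in the last stage, ignoring the requirement $e_n=0$.

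Suppose that an unassigned node $v$ of the subtree is named. Go through the unassigned nodes $n$ on the path from the top to $v$, in that order.

- Set $e_n\equiv1$ if $n$ is the top. Otherwise define $e_n$ by (10).
- If $n\ne v$, let $m$ be the next node on the path and set $b_n\equiv-e_n\xi_m^{-1}$. Set $b_v\equiv0$.

The answer for any named node consists of its assigned residues, in all blocks where it has state variables. By construction, (10) holds at every assigned node below the top.

It remains to check that $e_n\equiv0$ at all assigned nodes in the last stage. By the choice of $b_n$, only the first node assigned in response to a question can have $e_n\not\equiv0$. After at most $k$ questions, there are thus at most $k$ such nodes in the subtree.

Moreover, $e_n\equiv0$ implies $b_n\equiv0$, and then $e_m\equiv0$ for every assigned child $m$. A node in the last stage with $e_n\not\equiv0$ would therefore give $k+1$ nodes with nonzero residue on its path from the top. This is impossible.

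We have constructed an answering rule for all sequences of at most $k$ nodes. Lemma 3 gives $\eta(\mathcal B)=0$. $\square$

**Proof of Theorem 4.** Suppose first that $H$ has rank less than $T-1$. Choose $\lambda\ne0$ with $H\lambda=0$, scaled so that its first nonzero entry is $\lambda_s=1$. Let $M\ge1+\|\lambda\|_\infty$ be an even integer, and consider the parity instance with $R\ge M$. Let $K$ consist of the following points.

| | $t<s$ | $t=s$ | $s<t<T$ | violated node |
|---|---|---|---|---|
| first kind | $x_t=1$ | $x_s\in\{-1,1\}$ | $x_t=1$ | $T$ |
| second kind | $x_t=1$ | $x_s=0$ | $x_t\in\{-M,M\}$ | $s$ |

As in the proof of Lemma 2, it suffices to show that the left-hand side of every $H$-cut at stage $t$, evaluated at $z(x)$, is minimized over $K$ at a point that satisfies the congruence of node $t$.

For $t\notin\{s,T\}$, all points of $K$ satisfy that congruence. For $t=s$, the left-hand side is affine in $x_1,\dots,x_s$, so it is minimized at a point of the first kind.

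For $t=T$, the left-hand side equals $\alpha^\top x$ plus a constant, with $\alpha$ in the row space of $H$. Thus $\alpha^\top\lambda=0$. With $\beta:=\sum_{t>s}|\alpha_t|$, this gives $|\alpha_s|\le\|\lambda\|_\infty\beta$. Omit the common term $\sum_{t<s}\alpha_t$. The minimum of $\alpha^\top x$ over the points of the first kind is then at least $-(1+\|\lambda\|_\infty)\beta$. Over the points of the second kind it equals $-M\beta$. Hence a point of the second kind is a minimizer, and $\eta(H)=0$.

Conversely, suppose that $H$ has rank $T-1$, and consider any instance. Let $P$ be the intersection of all relaxations obtainable with finitely many $H$-cuts. Derivations can be concatenated, so by compactness $\eta(H)$ is the minimum of the objective over $P$.

Let $\Pi_t$ map $z$ to the vector of all costs and all states up to stage $t$. Take a linear inequality in these coordinates that is valid for $P\cap Z_t$. By compactness, after weakening it by any $\varepsilon>0$ we obtain an $H$-cut for some finite relaxation. The inequality therefore holds on $P$. It follows that

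$$\Pi_t(P)=\operatorname{conv}\Pi_t(P\cap Z_t).$$

Minimize lexicographically over $P$: first the objective, then $\gamma_1,\dots,\gamma_T$, and then $x_1,\dots,x_{T-1}$. Let $(\gamma^*,x^*)$ be the resulting values. For each $t$ they give an extreme point of $\Pi_t(P)$, and this point belongs to $\Pi_t(P\cap Z_t)$. Hence the states $x^*$ are allowed, and for each $t$ some $y_t\in Y_t$ satisfies the equation of stage $t$ at these states, with cost $\gamma_t^*$. Together these decisions form a feasible solution of (1) with value $\eta(H)$. Thus $\eta(H)=\eta^*$. $\square$
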